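# From Trapping Set Multiplicities to the Error Floor of Saturated Sum-Product Decoding in Random Regular and Irregular LDPC Code Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error floor of a low-density parity-check (LDPC) code is commonly estimated by multiplying the multiplicities of its trapping sets by heuristic failure probabilities. In this paper, we prove asymptotic results of this kind. We consider sum-product decoding below the density evolution threshold, with check node messages saturated at $\pm K$, unsaturated channel values, and any sufficiently large number of iterations.

For random regular codes of length $n$ and variable degree at least three on the Gaussian channel, with $K$ between order $\sqrt{\ln n}$ and $n^{o(1)}$, we give an explicit sum over one acyclic class of trapping sets and the short cycles. Whenever this sum tends to zero, it is asymptotically equal to the block error probability of almost every code.

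For bounded-degree ensembles with degree-two variable nodes, we assume strict stability and a symmetric channel whose log-likelihood ratio is finite and has finite exponential moments. We show that the bit error floor at large length is $e^{-(2\beta+o(1))K}$ as $K\to\infty$, where $\beta$ solves an explicit equation. For $K=\kappa\ln n$, the block error probability tends to one if $\kappa<1/(2\beta)$, and is due only to cycles of degree-two nodes if $\kappa>1/(2\beta)$.

## I. Introduction

Failures of iterative decoders at low noise are attributed to *trapping sets*. An $(a,b)$ trapping set consists of $a$ variable nodes whose induced subgraph has $b$ check nodes of odd degree. Following Richardson [2], one estimates the error floor in two steps: count the sets in each class, and multiply by the probability that such a set defeats the decoder.

Dehghan and Banihashemi [1] carried out the first step for random ensembles. A fixed structure $\mathcal S$ has $\Theta(n^{|V(\mathcal S)|-|E(\mathcal S)|})$ copies on average. Connected structures with no cycle, one cycle or several cycles thus have unbounded, bounded or vanishing multiplicity, and [1] evaluates the constants in the middle case. The question behind this count is which of these structures cause errors, and with what probability.

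The answer depends on the level $K$ at which messages are saturated. The linear models of Sun, Takeshita and Fitz [3], Schlegel and Zhang [4], and Butler and Siegel [5] predict this dependence well, but they assume the behavior of the graph outside the trapping set. The rigorous results known to us give less.

- Kudekar, Richardson and Iyengar [6] analyzed saturated density evolution, in which $n$ tends to infinity before the number of iterations. They showed that degree-two variable nodes rule out a stable error-free state, except on the erasure channel. Their Bhattacharyya bound limits the bit error probability to $O(e^{-K})$.
- Korada and Urbanke [7] justified the opposite order of limits for regular ensembles, under conditions on the degrees, the noise level or the range of the channel values. Their results show that the error probability vanishes, without determining its size.
- Without saturation, the floor caused by degree-two nodes was studied by Orlitsky, Viswanathan and Zhang [8] on the erasure channel, and by Montanari [9] on general symmetric channels.

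In this paper, we carry out the second step for the saturated decoder on the finite graph, with no upper limit on the number of iterations. The results follow one rule: each odd-degree check contributes $K$, and a set of a dominant class causes an error when its log-likelihood ratios (LLRs) sum to less than about $-bK$. Table I summarizes them. The notation and the precise assumptions are given in Sections II, III and V.

**Table I.** Error floor of saturated sum-product decoding below threshold, after sufficiently many iterations.

| Ensemble and channel | Saturation level | Result | Dominant sets |
|---|---|---|---|
| Regular, $d_v\ge3$, Gaussian | $\Omega(\sqrt{\ln n})\le K\le n^{o(1)}$ | $P_B\sim\Psi$ of (3), if $\Psi\to0$ | $(2,4)$ or $(1,d_v)$ sets, and short cycles |
| $\lambda_2>0$, Assumption A | large constant | $P_b=e^{-(2\beta+o(1))K}$ | $(a,2)$ paths with $a=\Theta(K)$ |
| $\lambda_2>0$, Assumption A | $\kappa\ln n$, $\kappa<1/(2\beta)$ | $P_B\to1$ | the same paths |
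| $\lambda_2>0$, Assumption A | $\kappa\ln n$, $\kappa>1/(2\beta)$ | $P_B$ satisfies (13) | $(a,0)$ cycles |

In several regimes the dominant sets contain no cycle, so removing cycles of bounded length does not remove the floor.

The irregular case is the harder one. The decoder may need more iterations than the diameter of the graph, and its computation trees then use the same nodes repeatedly. We split such a tree into the level sets of its multiplicity function and apply the count of [1] to each level. The exponents $|V|-|E|$ of the levels always add up to one, so repetitions cost only a factor $n^{o(1)}$ (Lemma 3).

Several other tools are borrowed. The trees are Wiberg's deviations [10]. The doubly exponential Bhattacharyya recursion is that of [11], in the saturated form of [6]. The fact that small balls contain at most one cycle is used as in [12]. The number $\beta$ is the usual tail exponent of a linear recursion on a random tree [13].

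Section II contains definitions and two counting lemmas. Section III treats regular codes. Section IV bounds the messages in irregular graphs, Section V derives their error floor, and Section VI concludes.

## II. Definitions and Notations

### A. Ensembles

The degree distributions are $\lambda(x)=\sum_d\lambda_dx^{d-1}$ and $\rho(x)=\sum_d\rho_dx^{d-1}$, with all degrees between $2$ and a constant $D$. The Tanner graph $G$ has $n$ variable nodes and $m=\Theta(n)$ edges, and is obtained by matching sockets uniformly at random. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. We put
$$\mu=\lambda_2\rho'(1),\qquad \chi(H)=|V(H)|-|E(H)|.$$
A *codeword cycle* is a cycle whose variable nodes all have degree two. Its variable nodes form the support of a codeword.

### B. Channel and decoder

The channel is binary-input, memoryless and symmetric, and the zero word is sent. The LLRs $L_v$ are independent copies of a finite random variable $L$. We write $L(S)=\sum_{v\in S}L_v$ and $M(s)=\mathbf E e^{-sL}$. Symmetry means that the value $-x$ is $e^{-x}$ times as likely as $x$, so $M(1)=1$.

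An *arc* $u$ is a directed edge, and carries a message from its tail to its head. Let $I(u)$ be the set of arcs entering the tail of $u$, other than the reverse of $u$. We represent messages by $y=e^{-\mathrm{LLR}}$, and put $y\oplus y'=(y+y')/(1+yy')$. Starting from $y^{(0)}=1$, the decoder computes
$$
y_u^{(t+1)}=\begin{cases}e^{-L_v}\prod_{u'\in I(u)}y^{(t)}_{u'},&\text{if the tail of $u$ is a variable node }v,\\[2pt] \operatorname{clip}\big(\bigoplus_{u'\in I(u)}y^{(t)}_{u'}\big),&\text{if it is a check node,}\end{cases}\tag{1}
$$
where $\operatorname{clip}$ is the projection onto $[e^{-K},e^K]$. At a check node we therefore have
$$y_u^{(t+1)}\le e^{-K}+\sum_{u'\in I(u)}y_{u'}^{(t)}.\tag{2}$$

Iteration $\ell$ ends at time $t=2\ell$. Let $Y_v$ be $e^{-L_v}$ times the product of the messages then entering $v$. The node $v$ is *wrong* if $Y_v\ge1$. The bit and block error probabilities after iteration $\ell$ are $P_b$ and $P_B$.

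Let $B_t(K)$ be the larger of the two values of $\mathbf E\sqrt{y^{(t)}}$, for the two directions of an arc, on the random tree of density evolution. The channel is *below threshold* if $B_t(\infty)\to0$. This is the usual condition for the unsaturated decoder [14]. By (2) and dominated convergence, $B_T(K)\to B_T(\infty)$ as $K\to\infty$ for each $T$.

### C. Branches and trees

A *branch* on an arc $u$ is one of the following:

- the arc $u$ alone, called a *leaf*;
- if the tail of $u$ is a variable node, $u$ together with one branch on each arc of $I(u)$;
- if the tail of $u$ is a check node, $u$ together with one branch on one arc of $I(u)$.

A *tree* consists of a root node and branches on some of the arcs entering it. It is *full* if the root is a variable node and all these arcs are used. A tree may visit a node of $G$ more than once. Iterating (1) and (2) bounds a message by a sum over branches, and $Y_v$ by a sum over full trees.

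### D. Counting subgraphs

A *pattern* is a bipartite graph in which each node is labeled by its degree in $G$, and each end of an edge by a socket number. Put $\pi(x)=\lambda_d/d$ or $\rho_d/d$ for a variable or check node $x$ with label $d$. The next lemma is the count of [1, Theorem 1], with its constant and for growing sizes.

**Lemma 1.** *Uniformly over patterns $H$ of size $O(\ln n)$, the expected number of label-preserving embeddings of $H$ in $G$ is $(1+o(1))\,m^{\chi(H)}\prod_x\pi(x)$.*

*Proof.* There are $m\pi(x)$ possible images of $x$. Any $j$ disjoint pairs of sockets are matched with probability $1/(m(m-1)\cdots(m-j+1))$. Replacing falling factorials by powers costs a factor $1+O(\ln^2n/n)$. ∎

**Lemma 2.** *The following hold w.h.p.*

*(i) For each fixed $A$, the connected subgraphs with at most $A\ln n$ edges have bounded cycle rank.*

*(ii) For some constant $c_0>0$, every ball of radius $2c_0\ln n$ contains at most one cycle, and only $o(n)$ of these balls contain one.*

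*Proof.* There are at most $C^j(Dj)^{2r}$ patterns consisting of a tree on $j$ nodes and $r$ further edges, where $C=C(D)$. Each has at most $2m^{1-r}$ embeddings on average. For (i), sum over $j\le A\ln n+1$ and take $r$ large. A ball of radius $R$ with cycle rank at least $r$ contains such a pattern, through its center, with $j\le 2rR+1$. Taking $r=2$ and $r=1$, with $c_0$ small, gives (ii). ∎

By Lemma 1 and factorial moments, the numbers of cycles of fixed lengths and degree profiles converge to independent Poisson variables. For codeword cycles of length $2a$, the mean is $\mu^a/(2a)$. In particular, statements that hold w.h.p. remain true after conditioning on a fixed lower bound on the girth.

## III. Error Floor of Regular Codes on the Gaussian Channel

Let $L$ be Gaussian with mean $\nu$ and variance $2\nu$, and write $d=d_v\ge3$. The probability that $a$ LLRs sum to less than $-bK$ is
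$$p_{a,b}=Q\!\left(\frac{bK+a\nu}{\sqrt{2a\nu}}\right),$$
where $Q$ is the standard Gaussian tail. If $d=3$, put $(a_0,b_0)=(2,4)$ and $N_0=3n(d_c-1)/2$, which counts the pairs of variable nodes at a common check. If $d\ge4$, put $(a_0,b_0)=(1,d)$ and $N_0=n$. With $N_{2a}$ the number of cycles of length $2a$ in $G$, define
$$\Psi=N_0\,p_{a_0,b_0}+\sum_{a=2}^{8}N_{2a}\,p_{a,(d-2)a}.\tag{3}$$

**Theorem 1.** *Fix $d_v\ge3$, $d_c\ge3$ and a Gaussian channel below threshold. Let $K=\Omega(\sqrt{\ln n})$ and $K=n^{o(1)}$. Consider any sequence of simple $(d_v,d_c)$-regular Tanner graphs in which, for some $c_0>0$, each ball of radius $2c_0\ln n$ contains at most one cycle. Then, uniformly in $\ell\ge K^4$, the block error probability of the individual code satisfies*
$$(1-o(1))\frac{\Psi}{1+\Psi}\le P_B\le(1+o(1))\Psi .$$

By Lemma 2, the hypothesis on the graph holds for almost every code of the ensemble.

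*Proof.* A *form* is an expression $f=\sum_v\omega_vL_v+bK$ with nonnegative integers $\omega_v$ and $b\ge1$. Its *energy* is $E(f)=b^2/\sum_v\omega_v^2$. For $0<\zeta<1$,
$$\Pr(f\le\zeta K)\le e^{-(1-\zeta)^2E(f)K^2/4\nu},\qquad p_{a,b}=e^{-(b^2/a+o(1))K^2/4\nu}.\tag{4}$$
Moving the threshold $-bK$ by $K^{-2}$ changes $p_{a,b}$ by a factor $1+O(1/K)$.

In this proof, only check-to-variable arcs may be leaves, and depth is measured in iterations. The *order* of a branch or tree is its number of variable nodes, counted with multiplicity. A branch of order $j$ has $(d-2)j+1$ leaves. A full tree of order $j$ has $b=(d-2)j+2$ leaves, and defines a form whose coefficients $\omega_v$ are its multiplicities. The minimum of $((d-2)j+2)^2/j$ over integers $j\ge1$ is $E_0=b_0^2/a_0$, attained only at $j=a_0$.

*Step 1: A bound valid at all late iterations.* Let $A\ge20$ be a large constant, and let $h=C\ln K$ with $C$ large in terms of $A$. Call a cycle *short* if its length is at most $h$. Call an arc *pinned* if it leaves a check node of a short cycle.

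Branches must now stop at pinned arcs. A pinned leaf has weight $e^K$, and any other leaf has weight $\eta=e^{-K}+e^{-2K}$. The weight of a branch is the product of its leaf weights and its factors $e^{-L_v}$. Let $\phi_u$ be the total weight of the branches on $u$ of order less than $A$. Call a check-to-variable arc *bad* at a given iteration if its message exceeds $\phi_u$. Pinned arcs are never bad.

Up to depth $h/5$, a computation tree stopped at pinned arcs repeats no variable node. By the hypothesis on balls, it contains at most two pinned arcs.

Let $A_1=2Ad^A$. Suppose that every connected set $S$ of $j\in[A,A_1]$ variable nodes has $L(S)\ge-jK/2$. This fails with probability $O(ne^{-AK^2/16\nu})$. A branch of such an order then has weight at most $e^{-3K}$, even if three of its leaves have weight $e^K$.

We claim that an arc $u$ that is bad at iteration $\ell$ has at least two descendants at depth $A$ that are bad at iteration $\ell-A$. Suppose it has at most one. Unroll (1) and (2) for $A$ iterations, and bound the messages at depth $A$ by $\phi$, or by $e^K$ for the bad one. The result is a sum over distinct branches of order at most $A_1$. Those of order less than $A$ contribute at most $\phi_u-e^{-2K}$, and the others contribute $O(e^{-3K})$. Hence $u$ is not bad, which proves the claim.

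On a computation tree with no repeated node, the mean $x_\ell$ of the square root of a check message satisfies
$$x_{\ell+1}\le e^{-K/2}+d_cx_\ell^{d-1}.$$
Below threshold, $x_\ell$ becomes an arbitrarily small constant after a fixed number of iterations. It then falls doubly exponentially to at most $2e^{-K/2}$. From some iteration $\ell_0=O(\ln K)$ onward, the message therefore exceeds $e^{-K}$ with probability at most $e^{K/2}d_c(2e^{-K/2})^2=O(e^{-K/2})$.

Choose $k$ with $K^2\le2^k<2K^2$. For $\ell_0\le\ell<\ell_0+A$, an arc that is bad at iteration $\ell+kA$ has $2^k$ bad descendants at iteration $\ell$, among $K^{O(1)}$ possible ones. All but two of them have disjoint computation trees without pinned arcs. The probability that this happens anywhere is at most
$$O(n)\,K^{O(2^k)}\,O(e^{-K/2})^{2^k-2}\le ne^{-K^3/4}.$$
By the claim, once no arc is bad in $A$ consecutive iterations, no arc is ever bad again. Thus, outside an event of probability $o(\min(1,\Psi))$,
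$$y_u\le\phi_u\quad\text{for all check-to-variable arcs, at all iterations after }O(\ln K).\tag{5}$$

*Step 2: Upper bound.* Suppose $v$ is within distance $2A+2$ of a short cycle $\mathcal C$ of length $2a$. Near $\mathcal C$, the graph consists of $\mathcal C$ and trees attached to it. On the arcs of these trees that point toward $\mathcal C$, the sums $\phi$ contain no pinned leaf.

Substitute these sums in (1) and (2). A message traveling around $\mathcal C$ then obeys an affine inequality. Its gain over one turn is
$$\Lambda=\prod_{v'\in\mathcal C}\Big(e^{-L_{v'}}\prod_{u\text{ entering }v'\text{ from outside }\mathcal C}\phi_u\Big).$$
Each term of $\Lambda$ corresponds to a set $S$ containing the variable nodes of $\mathcal C$, with form $L(S)+(d-2)|S|K$. Its energy is at least $E_{\mathcal C}=(d-2)^2a$, with equality only for the cycle itself.

Assume $\Lambda\le1-K^{-2}/2$. After $\Omega(K^4/a)$ turns, the initial value, at most $e^K$, contributes less than the slack $e^{-2K}$ in $\eta$. Each check message on $\mathcal C$ is then at most $(1-\Lambda)^{-1}$ times a sum over branches that follow $\mathcal C$ through fewer than $a$ variable nodes. Expanding along the path from $\mathcal C$ to $v$ gives
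$$Y_v\le(1+O(e^{-K/2}))\,(1-\Lambda)^{-2}\sum_{\tau}e^{-f(\tau)},\tag{6}$$
where the sum is over $K^{O(1)}$ full trees of order $O(\ln K)$. For a node $v$ near no short cycle, (6) follows directly from (5), with $\Lambda=0$ and $E_{\mathcal C}=\infty$.

Put $E(v)=\min(E_0,E_{\mathcal C})$. A tree in (6) that repeats no variable node has energy at least $E_0$. Any other tree uses each variable node at most twice. It also covers all variable nodes of $\mathcal C$, at least one of them only once. Let $S_1$ be its support and $S_2\subsetneq S_1$ the set of nodes used twice. Then
$$b=(d-2)|S_1|+\big((d-2)|S_2|+2\big)\ge\sqrt{E_{\mathcal C}|S_1|}+\sqrt{E_0|S_2|},$$
while $\|\omega\|_2<\sqrt{|S_1|}+\sqrt{|S_2|}$. Its energy therefore exceeds $E(v)$.

Call a form occurring in (6) or in $\Lambda$ *leading* if its energy equals $E(v)$. The leading forms belong to sets counted in (3), and their supports are distinct. By the strict triangle inequality, the sum of two of them has energy greater than $E(v)$. All these energy gaps are bounded below by a positive constant, because energy tends to infinity with the order.

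Apply (4) with a small $\zeta$, and sum over $v$. A cycle with $E_{\mathcal C}<E_0$ has $a\le8$ and is near only $O(1)$ nodes. Hence, outside an event of probability $o(\Psi)$, all forms at each $v$ exceed $\zeta K$, with the possible exception of one leading form. Outside a further event of probability at most $(1+o(1))\Psi$, the forms of all sets counted in (3) exceed $K^{-2}$.

If the exceptional form is that of the cycle, then $\Lambda\le1-K^{-2}/2$, and (6) gives $Y_v\le K^{O(1)}e^{-\zeta K}$. Otherwise $\Lambda\le e^{-\zeta K/2}$ and $Y_v\le e^{-K^{-2}}+O(e^{-\zeta K/2})$. In both cases $Y_v<1$, which proves the upper bound.

*Step 3: Lower bound.* Discard the $(a_0,b_0)$ sets within distance $4A$ of a short cycle. They form a fraction $o(1)$, because distinct short cycles have disjoint neighborhoods of $n^{\Omega(1)}$ nodes.

For each remaining $(a,b)$ set $S$ in (3), let $\mathcal A_S$ be the event that

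- $L(S)+bK\le-K^{-2}$;
- $|L_v+bK/a|\le K/20$ for $v\in S$;
- $|L_v|\le K/20$ for all other $v$ within distance $3A$ of $S$.

The deviations of Gaussian variables from their average are independent of their sum, so $\Pr(\mathcal A_S)=(1-o(1))p_{a,b}$.

On $\mathcal A_S$ and (5), each variable node outside $S$ sends $O(e^{-3K/2})$ to any check adjacent to $S$. In LLR units, each odd-degree check thus sends exactly $K$ into $S$. Each degree-two check passes on its input from $S$, saturated, with an error $O(e^{-K/2})$.

For an $(a_0,b_0)$ set, the decision LLR is therefore $L(S)+bK+O(e^{-K/2})<0$. On a cycle, the traveling LLR obeys
$$x'\le\max(-K,\,x+\delta_v)+O(e^{-K/2}),\qquad \delta_v=L_v+(d-2)K.$$
Here $|\delta_v|\le K/20$ and $\sum_v\delta_v\le-K^{-2}$. After $O(K^3)$ turns it stays below $-K/2$, so every variable node of the cycle is wrong.

The events $\mathcal A_S$ and $\mathcal A_{S'}$ are incompatible when $S\ne S'$ overlap. When $S$ and $S'$ are disjoint, their joint probability is at most the product of the two values $p_{a,b}$. The second moment inequality gives $\Pr(\bigcup_S\mathcal A_S)\ge(1-o(1))\Psi^2/(\Psi+\Psi^2)$. ∎

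**Example 1.** In the $(3,6)$ ensemble with girth six, $N_6$ has mean about $10^3/6$ [1]. For a typical code, as long as the right side tends to zero,
$$P_B\sim7.5\,n\,Q\!\left(\frac{2K+\nu}{\sqrt\nu}\right)+N_6\,Q\!\left(\frac{3K+3\nu}{\sqrt{6\nu}}\right).$$
With $K^2=\theta\nu\ln n$, the two terms are $n^{1-2\theta+o(1)}$ and $n^{-3\theta/4+o(1)}$. Decoding fails w.h.p. for $\theta<1/2$. The acyclic $(2,4)$ sets dominate for $1/2<\theta<4/5$, and the $(3,3)$ absorbing sets dominate for $\theta>4/5$.

**Remark 1.** If $d_v\ge5$ and the girth is at least six, then $(d_v-2)^2a>d_v^2$ for every cycle. Single variable nodes then dominate throughout the range of Theorem 1.

## IV. Messages in Irregular Graphs after Arbitrarily Many Iterations

In this section and the next, we make the following assumption.

**Assumption A.** We have $\mu>0$, and $M(s)<\infty$ for all $s>0$. The channel is below threshold, and the stability condition is strict: $\mu M(1/2)<1$.

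The moment condition holds for the Gaussian and binary symmetric channels. Since $M$ is convex and unbounded, there is a unique $\beta>1/2$ with
$$\mu M(\beta)=1.\tag{7}$$
The level $K$ is either a large constant or $\kappa\ln n$ for a fixed $\kappa>0$.

### A. Weighted trees

Put $h=\lfloor\ln n/\ln\ln n\rfloor$, $\alpha=(\ln\ln n)^{-1/2}$ and $\sigma=n^\alpha$. Then $e^{O(h)}=o(\sigma)$ and $\sigma=n^{o(1)}$. A cycle is now *short* if its length is at most this $h$. By Lemma 2, short cycles are disjoint.

Choose one edge on each short cycle. Call its two arcs *cut* and its endpoints *marked*. Deleting these edges leaves a graph $G^\circ$ of girth greater than $h$.

Fix $s\in(1/2,\beta)$. Choose $q>1$ and $w_0\in(0,1)$ such that $w=\max(e^{-L},w_0)$ satisfies
$$q^{4p}\mu\,\mathbf Ew^p<1\qquad(1/2\le p\le s).$$
Write $w_v=\max(e^{-L_v},w_0)$. Constants $\eta\in(0,1)$ and $T$ are chosen below.

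A branch must now stop at a cut arc. Its leaves are of four kinds:

- a *cut leaf*, on a cut arc, with factor $\sigma$;
- a *plain leaf*, on any other arc, with factor $\eta$;
- a *saturated leaf*, on an uncut arc leaving a check, with factor $e^{-K}$;
- a *seed*, on an arc $u$ whose computation tree for $T$ time steps has no cut arc, with factor $y_u^{(T)}$.

The size $|\tau|$ of a branch or tree is its number of uncut arcs. Its weight $W(\tau)$ is the product of $q^{|\tau|}$, the leaf factors, and a factor $w_v$ for each non-leaf arc with variable tail $v$. A variable root $v$ also contributes $w_v$.

Let $W_0$ be the same weight with $\sigma$ replaced by $1$. The nodes of a tree are its root and the tails of its uncut arcs. Let $r(\tau)$ be the number of these that lie over marked nodes. A tree has at most $r(\tau)$ cut leaves.

We use two exponents: $p=1/2$ for all trees, and $p=s$ for trees without seeds. Consider patterns of branches with no repeated node and no cut leaf, with the computation trees of the seeds included. Let $U$ and $V$ be the sums of $\mathbf E(q^{|\tau|}W_0)^p\prod\pi(x)$ over such patterns, for a variable tail and a check tail respectively, with the head omitted from the product.

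Let $\xi=\eta^p+e^{-pK}$, plus $B_T(K)$ when seeds are allowed. Passing from one height to the next replaces $(U,V)$ by at most
$$\big(q^{2p}(\xi+\mathbf Ew^p\,\lambda(V)),\ \ q^{2p}(\xi+\rho'(1)U)\big).$$
Put $\gamma(x)=q^{4p}\,\mathbf Ew^p\,\rho'(1)\lambda'(x)$, so that $\gamma(0)<1$. Given $\varepsilon_0>0$, choose $V_0>0$ such that, for both exponents,
$$\gamma:=\gamma(V_0)<1,\qquad\sum_{a\ge1}(\gamma^a-\gamma(0)^a)\le\varepsilon_0.\tag{8}$$
Then take $\eta$ small, and $T$ and $K$ large, so that $q^{2p}\xi(1+q^{2p}\rho'(1))\le(1-\gamma)V_0$. Since $\lambda(x)\le x\lambda'(x)$, induction on the height gives $V\le V_0$ and $U=O(1)$.

### B. Trees that repeat nodes

**Lemma 3.** *Fix $A$. For both exponents, w.h.p. and for all $r\ge0$,*
$$\sum_{|\tau|\le A\ln n,\ r(\tau)\ge r}\big(q^{|\tau|}W_0(\tau)\big)^p\le n\,e^{O(h)}\Big(\frac{e^{O(h)}}n\Big)^{\lceil r/2\rceil},$$
*where the sum is over trees with all possible roots.*

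*Proof.* *The core.* Form $\tau^+$ from $\tau$ by deleting the cut leaves and attaching to each seed its computation tree. It has $O(\ln n)$ edges, and maps locally injectively onto a subgraph $J$ of $G^\circ$. Two preimages of one node are more than $h$ apart. Each node therefore has at most $k=O(\ln n/h)=O(\ln\ln n)$ preimages.

By Lemma 2(i), $J$ has bounded cycle rank. It also meets only boundedly many short cycles, since adding them to $J$ would otherwise contradict the same lemma.

Repeatedly delete from $J$ the nodes of degree one, other than the root and the marked nodes. Call the result the *core* $H$. It has $O(1)$ *special* nodes, namely the root, the marked nodes, and the nodes of degree other than two.

A non-backtracking walk in $J$ that leaves $H$ cannot return. Thus the preimage $\tau_H$ of $H$ is a subtree of $\tau^+$ containing the root. It branches only over special nodes, so it has $O(k)$ leaves.

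*Removing seeds from the core.* At most $O(k)$ seeds lie in $\tau_H$, since each has its own leaf of $\tau_H$ at or below it. By (1) and (2), each such seed is at most a constant times a sum of branches inside its computation tree, with plain and saturated leaves. Make these substitutions.

The core cannot grow, $r(\tau)$ cannot decrease, and each new tree arises from at most $(\ln n)^{O(k)}$ old ones. At the cost of a factor $e^{o(h)}$ and a larger $A$, we may therefore assume that no seed lies in $\tau_H$.

*Level sets.* Let $H_j$ consist of the nodes and edges of $H$ with at least $j$ preimages. By local injectivity, an edge has no more preimages than either endpoint, so $H_j$ is a graph. Counting nodes and edges with multiplicity gives
$$\sum_j\chi(H_j)=\chi(\tau_H)=1.\tag{9}$$

Order the preimages of each node lexicographically by their socket sequences from the root. To each $x\in H_j$, attach the parts of $\tau^+$ that leave $\tau_H$ at the $j$th preimage of $x$. These parts map injectively into the trees of $J$ attached at $x$, and the trees attached at different nodes are disjoint. We obtain a subgraph $H_j^+$ of $G$ with no repeated node, and $\chi(H_j^+)=\chi(H_j)$.

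Give $H_j^+$ a factor $q^2$ for each edge of $H_j$, a factor $w_v$ for each variable node of $H_j$, and a factor $q^{|\cdot|}W_0$ for each attached branch. Then $q^{|\tau|}W_0(\tau)$ is at most $w_0^{-O(k)}$ times the product of the weights of the $H_j^+$. The discrepancy comes only from the leaves of $\tau$ that lie in $\tau_H$.

Call a node of $H$ *exceptional* if it is special or is the image of a leaf of $\tau_H$. There are $O(k)$ such nodes. Any other node $x$ is *ordinary* in each $H_j^+$ whose base $H_j$ contains it. This means that $x$ has degree two in the base, carries no branch if it is a check, and carries one branch at each remaining socket if it is a variable node. Since $H$ is connected, every component of $H_j$ contains an exceptional node.

Let $c_j=O(1)$ be the number of cut edges with an endpoint in $H_j$. Then
$$\sum_jc_j\ge r(\tau)/2.\tag{10}$$
The corresponding short cycles supply $c_j$ disjoint *ears* of $H_j^+$. An ear is a path of at most $h$ new edges, with new interior nodes, whose two ends lie in $H_j^+$ and may coincide.

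*One level.* Consider all subgraphs of $G$ of the shape just described: size $O(\ln n)$, a base with attached branches, $O(k)$ exceptional nodes meeting every component, and all other base nodes ordinary. Let $X(\chi,c)$ be the sum of the $p$th powers of the weights of those with the given $\chi$ and with $c$ disjoint ears.

We apply Lemma 1. There are $k^{O(k)}$ ways to choose the labels of the exceptional nodes and to specify which of their sockets are joined by paths of ordinary nodes. Along such a path, a check contributes $\rho'(1)$ and a variable node contributes at most $\mathbf Ew^p\lambda'(V_0)$. With the edge factors, the sum over all lengths is $O(\sum_i\gamma^i)=O(1)$. Each remaining socket of an exceptional node contributes at most $1+U+V$. Each ear lowers $\chi$ by one and contributes $O(\ln^2n)D^h$. Hence
$$\mathbf EX(\chi,c)\le k^{O(k)}\,n^{\chi}\,(e^{O(h)}/n)^c.$$
There are $O(k)$ relevant pairs $(\chi,c)$. By Markov's inequality, w.h.p. every $X(\chi,c)$ is at most $\ln n$ times this bound.

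*All levels.* The tree $\tau$ is determined by the sequence $(H_j^+)$ with its bases, by $\tau_H$, and by the positions of the cut leaves. Given $H=H_1$, the last two have $(\ln n)^{O(k)}$ possibilities, because $\tau_H$ is described by its root and the lengths of $O(k)$ paths. There are $k^{O(k)}$ sequences $(\chi_j,c_j)$.

The sum in the lemma is therefore at most $e^{o(h)}\max\prod_jX(\chi_j,c_j)$, where the maximum is over sequences satisfying (9) and (10). Since $k^{O(k^2)}(\ln n)^{O(k)}=e^{o(h)}$, the result follows. ∎

Call a tree *small* if $|\tau|<c_0\ln n$, and *large* otherwise. We restore the factors $\sigma=n^{o(1)}$, sum over $r$, and use $\sum W\le(\sum\sqrt W)^2$. This gives the following for trees of size $O(\ln n)$.

**Corollary 1.** *W.h.p.:*

*(a) $\sum_\tau(q^{|\tau|}W)^{1/2}\le n^{1+o(1)}$. Over trees without seeds, $\sum_\tau W^s\le n^{1+o(1)}$.*

*(b) Over trees with $r\ge1$, $\sum_\tau(q^{|\tau|}W)^{1/2}\le n^{o(1)}$. Those among them with no cut leaf have total weight $e^{O(h)}$.*

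*(c) The large trees with $r\ge1$ have total weight $n^{-\Omega(1)}$. If $K=\kappa\ln n$, so do the trees with $r\ge1$ and a saturated leaf.*

The last assertion follows from (b) by replacing one saturated leaf with a plain leaf. The bounds also apply to branches, up to a constant factor, by taking the head as the root.

### C. A bound valid at all times

Let $N=\lceil6\ln n/\ln q\rceil$. Among the branches on $u$ of size less than $N$, let $z_u^0$ be the total weight of those whose leaves are all cut or saturated. Let $z_u^1$ be the total weight of the others. Put
$$z(\theta)=z^0+\theta z^1,\qquad\theta_t=\max(q^{T-t},n^{-3}).$$
On a cut arc, $z(\theta)=\sigma$. Let $\mathcal N$ be the event that no short codeword cycle has a negative LLR sum.

**Proposition 1.** *If $K$ is a sufficiently large constant, then w.h.p.*
$$y^{(t)}\le z(\theta_t)\qquad\text{for all }t\ge T.\tag{11}$$
*If $K=\kappa\ln n$, then (11) holds on $\mathcal N$, outside an event of probability $2\varepsilon_0+o(1)$. In that case, no node of a short codeword cycle with positive LLR sum is wrong at any iteration $\ell\ge\ln n$.*

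*Proof.* By Lemma 1 and Markov's inequality, w.h.p. $\prod_{v\in\mathcal C}(1+w_v)=e^{O(h)}$ for every short cycle $\mathcal C$. Likewise, $w_v=e^{O(h)}$ within distance $2T+2$ of a short cycle. Up to time $T$, all messages within distance $T+1$ of a short cycle are therefore $e^{O(h)}$.

This proves (11) at time $T$ on cut arcs. If $u$ admits a seed, the seed itself gives (11). Any other $u$ has a branch of bounded size with a cut leaf, whose weight is $\Omega(\sigma)$. We now use induction on $t$. Let $F$ be the monotone map given by the variable rule of (1), with $w_v$ in place of $e^{-L_v}$, and by the right side of (2).

*Uncut arcs.* Expand $qF_u(z(\theta))$ into branches. Each branch with a plain leaf or a seed carries a factor at most $\theta$, and the plain leaf on $u$ itself does not occur. Thus, for $n^{-3}\le\theta\le1$,
$$qF_u(z(\theta))\le z_u^0+\theta(z_u^1-q\eta)+R_u,$$
where $R_u$ is the total weight of the branches with size in $[N,DN]$. By Corollary 1(a), $R_u\le q^{-N}n^{2+o(1)}\le\eta n^{-3}$. Hence $F_u(z(\theta))\le z_u(\theta)/q\le z_u(\theta/q)$.

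It remains to keep the messages on cut arcs below $\sigma$. For constant $K$ this follows from saturation, so let $K=\kappa\ln n$.

*Cut arcs on cycles that are not codewords.* Let $u$ be a cut arc of such a cycle $\mathcal C$. Then $F_u(z(1))$ is at most $e^{-K}$ plus a sum over trees rooted at the marked tail of $u$. Those without cut leaves contribute $e^{O(h)}$, and the large ones contribute $o(1)$.

By Lemma 2(ii), a small tree repeats no node, even within its seeds. If it has a cut leaf, it travels once around $\mathcal C$ and ends at $u$. Its weight is at most $\sigma$ times the weight of $\mathcal C$ with branches attached, all nodes of $\mathcal C$ being ordinary.

Let $\Lambda$ be the total weight of all such cycles with branches that contain a variable node of degree at least three. Lemma 1 and (8) give $\mathbf E\sqrt\Lambda\le(1+o(1))\varepsilon_0$. Outside an event of probability $2\varepsilon_0$, we have $\Lambda\le1/2$, and then $F_u(z(1))\le\sigma$.

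*Cut arcs on codeword cycles.* Let $u$ enter a check of a short codeword cycle $\mathcal C$ from outside. A branch on $u$ extends to a tree with $r\ge1$ by adding a path along $\mathcal C$, at a cost $e^{O(h)}$. If the branch has a cut leaf, it is large by Lemma 2(ii). Let $x_i$ be the combined outside input to a check of $\mathcal C$ at time $i$. Corollary 1 and the induction hypothesis give
$$x_i\le e^{O(h)}q^{-i}+n^{-\Omega(1)}\qquad(i\le t).\tag{12}$$

Follow a message backward around $\mathcal C$ to time $0$. Since $L(\mathcal C)\ge0$, the product of the factors $e^{-L_v}$ over any stretch of this walk is $e^{O(h)}$. At each check,
$$\operatorname{clip}(y\oplus x)\le\max(y,1)+x\mathbf 1_{x>1}.$$
The message is thus at most $e^{O(h)}(1+\sum_ix_i\mathbf 1_{x_i>1})$. By (12), this is $e^{O(h)}\le\sigma$, which completes the induction.

*Decisions on codeword cycles.* Let $S_a$ be a sum of $a$ independent LLRs. The expected number of short codeword cycles with $0<L(\mathcal C)<\alpha|\mathcal C|$ is $O(\sum_a\mu^a\Pr(0<S_a<2a\alpha))$. The terms are at most $(\mu M(1/2)e^\alpha)^a$, so the sum is $o(1)$ by dominated convergence.

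We may therefore assume $L(\mathcal C)\ge\alpha|\mathcal C|$. A stretch of $j$ time steps then has gain at most $e^{O(h)-\alpha j}$. By (2) and (12), the messages on $\mathcal C$ at time $t$ are at most $e^{O(h)}\big((t+1)e^{-\alpha t}+n^{-\Omega(1)}\big)$. For $t\ge\ln n$ this is $e^{O(h)}/\sigma$, so $Y_v<1$ on $\mathcal C$. ∎

## V. Error Floor of Irregular Codes with Degree-Two Variable Nodes

### A. Main results

In this section, $P_b$ and $P_B$ are averaged over the ensemble, $\beta$ is defined by (7), and $S_a$ is a sum of $a$ independent LLRs.

**Theorem 2.** *Under Assumption A, for each $\varepsilon>0$ there are $K_0$ and $C$ with the following property. For each fixed $K\ge K_0$, all sufficiently large $n$ and all $\ell\ge C\ln n$,*
$$e^{-(2\beta+\varepsilon)K}\le P_b\le e^{-(2\beta-\varepsilon)K}.$$

**Theorem 3.** *Under Assumption A, let $K=\kappa\ln n$ with $\kappa>0$ fixed. There is a constant $C$ such that the following hold uniformly in $\ell\ge C\ln n$.*

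*(i) If $\kappa<1/(2\beta)$, then $P_B\to1$.*

*(ii) If $\kappa>1/(2\beta)$, then*
$$1-e^{-\sum_{a\ge1}\frac{\mu^a}{2a}\Pr(S_a<0)}-o(1)\le P_B\le1-e^{-\sum_{a\ge1}\frac{\mu^a}{2a}\Pr(S_a\le0)}+o(1).\tag{13}$$
*The lower bound in (13) also holds for maximum-likelihood (ML) decoding. The two bounds agree if $L$ has a density.*

We first prove three lemmas. A branch or tree is *pure* if all its leaves are saturated. Let $z_u^{[R]}$ be the total weight of the pure branches on $u$ of size at most $R$. We take $C$ large enough that $\theta_t=n^{-3}$ at all the times considered.

### B. Sums over pure trees

**Lemma 4.** *Let $K$ be a large constant.*

*(a) For each $\zeta>0$ there is an $R$ such that, for large $n$, the expected number of arcs on which $y_u^{(t)}>z_u^{[R]}+\zeta$ for some $t\ge C\ln n$ is at most $\zeta n$.*

*(b) On the random tree of density evolution, $\mathbf E(z^{[R]})^p=O(e^{-pK})$ for $p=1/2$ and $p=s$, uniformly in $R$ and $K$.*

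*Proof.* (a) We use (11). The term $n^{-3}z^1$ is $o(1)$ on every arc. By Corollary 1, the branches that are large or have a cut leaf satisfy $\sum\sqrt W=o(n)$. By Lemma 2(ii), only $o(n)$ arcs have a small branch that repeats a node. The remaining branches of size greater than $R$ satisfy $\mathbf E\sum\sqrt W=O(nq^{-R/2})$, because $U$ and $V$ are finite. Markov's inequality completes the proof.

(b) The sums $Z$ on check arcs and $X$ on variable arcs are bounded by iterating
$$Z=q\Big(e^{-K}+\sum_iX_i\Big),\qquad X=qw\prod_jZ_j$$
from zero, with independent inputs. For $p\le1$, the $p$th power is subadditive. For $p>1$ and at most $D$ nonnegative terms,
$$\Big(\sum_ix_i\Big)^p\le\sum_ix_i^p+O(1)\sum_{i\ne j}x_i^{p-1/2}x_j^{1/2}.$$
We use induction on $p\in[1/2,s]$ in steps of $1/2$. By independence and the induction hypothesis, the cross terms have mean $O(e^{-pK})$. One iteration thus replaces $f=\mathbf EZ^p$ by at most $O(e^{-pK})+q^{2p}\rho'(1)\mathbf Ew^p\,\lambda(f)$. We have $\lambda(f)\le\lambda_2f+f^2$ for $f\le1$, and $q^{2p}\mu\mathbf Ew^p<1$. Hence $f$ remains $O(e^{-pK})$. ∎

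**Lemma 5.** *Let $j(\tau)$ be the number of leaves of $\tau$. W.h.p., for the pure branches on any one arc, and for the pure full trees at any one node,*
$$\Big(\sum_\tau W(\tau)\Big)^s\le\sum_\tau\big(W(\tau)(\ln n)^{3j(\tau)}\big)^s.$$

*Proof.* For $s\le1$ this is subadditivity. If $s>1$, then $\mu=\mu M(1)<1$. Explore the subgraph formed by the checks and the degree-two variable nodes. During the first $O(\ln n)$ steps, each check socket produces a bounded number of new ones, with conditional mean at most $\mu+o(1)$. By Azuma's inequality, all components have size $O(\ln n)$ w.h.p. By Lemma 1, w.h.p. they contain no cycle longer than $h$, so in $G^\circ$ they are trees.

A pure branch or tree with $j$ leaves consists of at most $2j$ paths through such components. There are thus at most $O(\ln n)^{2j}$ of them at a given place. Consequently $\sum_\tau(\ln n)^{-3j(\tau)}\le1$, and $\sum_\tau W(\tau)\le\max_\tau W(\tau)(\ln n)^{3j(\tau)}$. ∎

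### C. Harmful paths

By (7), $\mu e^{-\beta x}\Pr(L\in dx)$ is a probability law. It has finite variance and a negative mean, which we denote by $-\delta$.

Fix $0<\zeta<1/10$, and put $k=\lceil(1+4\zeta)K/\delta\rceil$. A *candidate* is an oriented path that begins and ends at checks, has $2k+1$ variable nodes, all of degree two, and satisfies
$$\big|L(I)+\delta|I|\big|\le\zeta K$$
for every interval $I$ of its variable nodes. Its *side arcs* are the arcs entering its checks along edges outside the path.

**Lemma 6.** *Let $K\le\ln n/(2\beta)$ be large, and let $X$ be the number of candidates.*

*(a) $\mathbf EX=\Omega(ne^{-\beta(2+9\zeta)K})$.*

*(b) The expected number of ordered pairs of intersecting candidates, equal pairs included, is at most $e^{3\beta\zeta K}\mathbf EX$.*

*(c) If all side arcs of a candidate carry at most $e^{-K/2}$ during the last $k+1$ iterations, then its middle node is wrong.*

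*Proof.* (a) By Lemma 1, there are $\Theta(n\mu^{2k+1})$ paths of this shape on average. Under the tilted law, the interval conditions hold with probability at least $1/2$, by Kolmogorov's inequality. Under the channel law, they thus hold with probability at least $\frac12\mu^{-2k-1}e^{-\beta(\delta(2k+1)+\zeta K)}$.

(b) Suppose a second path meets a candidate in $j\ge1$ subpaths and has $i$ new variable nodes. The union has $\chi=2-j$. The new nodes form at most $j+1$ intervals, so their LLRs must sum to at most $(j+1)\zeta K$. By the Chernoff bound, this has probability at most $\mu^{-i}e^{\beta(j+1)\zeta K}$. The patterns of the second path contribute $O(K)^{4j}\mu^i$ in Lemma 1. The expected number of pairs is therefore at most
$$\mathbf EX\sum_{j\ge1}n^{1-j}\,O(K)^{4j}\,e^{\beta(j+1)\zeta K}\le e^{3\beta\zeta K}\mathbf EX.$$

(c) Each end check sends a message with $1/y\le e^K$. At each later check,
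$$1/\operatorname{clip}(y\oplus x)\le1/y+x+e^{-K},\qquad x\le De^{-K/2}.$$
Both messages reaching the middle node $v$ thus satisfy
$$1/y\le e^{K-\delta k+\zeta K}+O(ke^{\zeta K-K/2})\le2e^{-3\zeta K}.$$
Since $L_v\le\zeta K$, we obtain $Y_v>1$. ∎

### D. Proofs of the main results

*Proof of Theorem 2.* A neighborhood of fixed radius converges in distribution to the random tree. Apply Lemma 4(a), let $n\to\infty$, and then let its tolerance tend to zero. Every variable node has at least two inputs. Markov's inequality and Lemma 4(b) therefore give
$$\limsup_n\ \sup_{\ell\ge C\ln n}P_b\le\mathbf Ew^s\cdot O(e^{-sK})^2=O(e^{-2sK}).$$
Taking $s$ close to $\beta$ proves the upper bound.

Call a candidate *good* if $z^{[R]}\le e^{-K/2}/2$ on all its side arcs. By Lemma 1, the neighborhoods of these arcs are asymptotically random trees independent of the path. By Lemma 4(b), each of the $O(K)$ side arcs violates the condition with probability $O(e^{-K/4})$. The expected number of good candidates is thus at least $\mathbf EX/2$.

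By the Cauchy–Schwarz inequality and Lemma 6(b), the expected number of their distinct middle nodes is at least
$$\tfrac14e^{-3\beta\zeta K}\mathbf EX=\Omega(ne^{-\beta(2+12\zeta)K}).$$
Each exceptional arc of Lemma 4(a) affects a number of middle nodes bounded in terms of $K$. With a small enough tolerance in that lemma, at most half of this expectation is lost. The remaining middle nodes are wrong by Lemma 6(c). Taking $\zeta$ small proves the lower bound. ∎

*Proof of Theorem 3(ii).* Choose $s<\beta$ with $2s\kappa>1$. Assume that all short codeword cycles have positive sums, and apply Proposition 1. It settles the nodes on these cycles. For any other $v$, expand the bound on $Y_v$ from (11) into full trees.

Trees with a plain leaf or a seed contribute at most $n^{-3}n^{2+o(1)}$.

Among the remaining trees with a cut leaf, those that are large or also have a saturated leaf contribute $o(1)$, by Corollary 1(c). A small full tree with only cut leaves repeats no node, by Lemma 2(ii). It is therefore an unbranched path joining the ends of one cut edge. This would place $v$ on a short codeword cycle, so no such tree exists.

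Let $Y_v'$ be the contribution of the pure trees. Replacing their saturated leaves by plain ones divides the weight by $(e^{-K}/\eta)^j$, where $j\ge2$. Lemma 5 and Corollary 1(a) give
$$\sum_v(Y'_v)^s\le\big(e^{-K}\ln^3n/\eta\big)^{2s}n^{1+o(1)}=n^{1-2s\kappa+o(1)}=o(1).$$
Thus no node is wrong, outside an event of probability $2\varepsilon_0+o(1)$. Here $\varepsilon_0$ is arbitrary, and $C$ does not depend on it.

The number of short codeword cycles with nonpositive sum converges to a Poisson variable of mean $\sum_a\frac{\mu^a}{2a}\Pr(S_a\le0)$. Indeed, the counts for fixed lengths converge jointly, and the tail is controlled by $\Pr(S_a\le0)\le M(1/2)^a$. This proves the upper bound in (13).

A codeword cycle with negative sum makes the ML decoder fail, and no decoder has a smaller block error probability than the ML decoder. The same Poisson limit, with strict inequalities, gives the lower bound. ∎

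*Proof of Theorem 3(i).* Choose $\zeta$ small and $s$ close to $\beta$, so that
$$\beta(2+12\zeta)\kappa<1,\qquad 5s/2>\beta(2+9\zeta).$$
By Lemma 1, the expected number of disjoint pairs of candidates is at most $(1+o(1))(\mathbf EX)^2$. Lemma 6 and Chebyshev's inequality then give $X\ge\mathbf EX/2$ w.h.p., with $\mathbf EX\to\infty$. A candidate that meets a short cycle has an ear, so on average only $n^{-1+o(1)}\mathbf EX$ candidates do. We discard them.

Call a remaining candidate *spoiled* if $z_u(n^{-3})>e^{-K/2}$ on some side arc $u$. The candidate, ended by plain leaves, and a branch on $u$ together form a tree rooted at the head of $u$. The weight of this tree is $\Omega(e^{2K})$ times that of the branch.

By Corollary 1(b), the branches on $u$ with a cut leaf therefore contribute at most $n^{o(1)}e^{-2K}$. Also, $n^{-3}z_u^1\le n^{-1+o(1)}=o(e^{-K/2})$, because $\kappa<1$. For a spoiled candidate, the pure branches on $u$ must hence contribute at least $e^{-K/2}/2$.

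Apply Lemma 5, replace saturated leaves by plain ones, and use Corollary 1(a). The number $X'$ of spoiled candidates satisfies
$$X'\,e^{2sK}e^{-sK/2}\le n^{1+o(1)}e^{-sK}.$$
Thus $X'\le n^{1+o(1)}e^{-5sK/2}=o(\mathbf EX)$, and w.h.p. an unspoiled candidate exists.

Let $\mathcal B$ be the event that, at some iteration $\ell\ge C\ln n$, no node outside the short cycles is wrong. Since $\varepsilon_0$ is arbitrary, Proposition 1 and Lemma 6(c) give $\Pr(\mathcal B\cap\mathcal N)\to0$.

It remains to remove the condition $\mathcal N$. Given $\varepsilon>0$, there are constants $a_1$ and $k_1$ such that the following holds with probability at least $1-\varepsilon-o(1)$: all short codeword cycles with negative sum have length at most $a_1$, and there are at most $k_1$ codeword cycles of such lengths.

Change the signs of the LLRs on the negative cycles. These cycles form a codeword, so by the symmetry of the decoder the decisions elsewhere are unchanged. The new LLR vector lies in $\mathcal N$ and is at least as likely as the old one. There are at most $2^{k_1}$ possible sets of cycles to flip. Hence
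$$\Pr(\mathcal B)\le\varepsilon+2^{k_1}\Pr(\mathcal B\cap\mathcal N)+o(1),$$
and $\Pr(\mathcal B)\to0$. ∎

**Example 2.** On the Gaussian channel, $M(s)=e^{\nu s(s-1)}$, so
$$2\beta=1+\sqrt{1-\frac{4\ln\mu}{\nu}}.$$
The exponent is always larger than the value $1$ that follows from [6], and tends to $1$ as the stability condition becomes tight. If $K=\kappa\ln n$ with $\kappa>1/(2\beta)$, saturated sum-product decoding has the same limiting block error probability as ML decoding.

**Remark 2.** Suppose we condition on the absence of codeword cycles with fewer than $a_1$ variable nodes, for a fixed $a_1$. This event has probability bounded away from zero, so Theorem 3 remains true with the sums in (13) starting at $a_1$. Above the critical saturation level, such expurgation makes the limiting block error probability arbitrarily small. Below it, the limit is still one.

## VI. Conclusion

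We related the multiplicities of trapping sets to the error probability of saturated sum-product decoding below threshold. For typical regular codes on the Gaussian channel, in the range of Theorem 1, the error floor is asymptotically a finite sum over one acyclic class and the short cycles. For ensembles with degree-two variable nodes under Assumption A, paths of length proportional to $K$ determine both the exponent of the bit error floor and the critical level $\ln n/(2\beta)$.

All the results are asymptotic in $K$, and Theorem 2 determines only the exponent. Theorem 1 uses the fact that channel values are not saturated, and does not cover irregular ensembles of minimum variable degree three. On the binary symmetric channel, cycles with zero LLR sum leave a gap between the two bounds in (13).
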